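# The Exact Convergence Rate of the EM Algorithm for Gaussian Mixtures with Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a two-class Gaussian mixture model (GMM) in which the probability $\alpha$ of the minor class tends to zero and all parameters are unknown. Li, Zhou and Wang (2024) showed that the limiting contraction operator of the EM algorithm has an eigenvalue equal to one. We find the gap $g$ between the spectral radius and one, up to a factor $1+o(1)$, for every pair of distinct Gaussian components in every fixed dimension. Let $s$ be the largest ratio of minor-class variance to major-class variance over all directions. The gap is of order $\alpha$ if $s<2$, and it equals $\alpha^{1/(s-1)+o(1)}$ if $s\ge2$. With $N$ observations, the same gap gives matching upper and lower bounds on the local speed of the actual EM iterates as soon as $N\alpha g\to\infty$. If $N\alpha g$ stays bounded, no estimator is locally uniformly consistent. With $m$ additional labeled observations the gap becomes $(m+Ng)/(m+N)$, so labels improve its order exactly when $m/(Ng)\to\infty$.

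**Keywords:** Rare Events Data, Gaussian Mixture Model, EM Algorithm, Spectral Gap, Partially Labeled Data

## 1. Introduction

Rare events data consist of a feature vector $X\in\mathbb R^p$ and a binary class $Y$, one value of which is very unlikely. Fraudulent payments and lesion pixels in medical images are typical examples. Wang (2020) modeled such data by letting $\alpha=P(Y=1)$ tend to zero as the sample size $N$ grows. When the classes are not observed, one commonly fits a GMM by the EM algorithm. We ask how many iterations this takes as a function of $\alpha$.

For a fixed model, the local rate of EM is the largest fraction of missing information (Dempster, Laird and Rubin, 1977); Wang (2026) gives a recent spectral treatment. Ma, Xu and Jordan (2000) studied this rate for GMMs with little overlap, and Bing, Kong and Li (2025) proved finite-sample guarantees for separated components with a common covariance. Weinberger and Bresler (2021) analyzed unequal weights in a symmetric location model. Balanov and Bendory (2026) proved global convergence of population EM for univariate mixtures with free weights and a known common variance. They also computed an exponentially small gap at a saddle point as the separation grows. These results do not give the rate when one weight vanishes and the covariances are unknown.

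Naim and Gildea (2012) documented the slowdown caused by small weights through simulations. The work closest to ours is Li, Zhou and Wang (2024), abbreviated LZW. Their Theorem 1 computes the limit of the EM Jacobian at the true parameter when $\alpha\to0$ and $N\alpha\to\infty$, and this limit has an eigenvalue equal to one. Three questions remain. First, a limit of one does not say how quickly the number of iterations grows. Second, their limit contains integrals that diverge once the minor-class variance reaches twice the major-class variance in some direction. Third, the algorithm is governed by the Jacobian near the estimator, and an $o_p(1)$ error there could overwhelm a vanishing gap.

We answer these questions through three contributions. First, Theorem 1 gives the asymptotic equivalent of the gap for all pairs of Gaussian components. There are six regimes. Second, Theorem 2 shows that this gap determines the local speed of the sample iterates, under a sample size condition that is also necessary for estimation. Third, Theorem 3 treats the Mixed EM (MEM) algorithm of LZW and allows the labeled fraction to vanish.

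Some ingredients are known. The variance ratio two is a familiar threshold in sparse mixture detection (Cai, Jeng and Jin, 2011; Arias-Castro and Huang, 2018), where the likelihood ratio loses its second moment. Battey, McCullagh and Xiang (2024) studied inference on the weight in such boundary problems. The scale $\alpha\asymp N^{-1/2}$ appears in location contamination models (Gadat et al., 2016). Our problem requires the *smallest* eigenvalue of the information for all parameters jointly, which can be of smaller order than the information for the weight. We use the mirror descent form of EM from Kunstner, Kumar and Schmidt (2021). Sula and Zheng (2022) showed that labels reduce the population contraction coefficient by a multiplicative factor; see also Li, Wu, Du and Wang (2024).

Section 2 treats unlabeled data and Section 3 treats partially labeled data. Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

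## 2. Unsupervised Learning

### 2.1 Problem Setup

Let $\phi_j$ be the density of $N(\mu_j,\Sigma_j)$ on $\mathbb R^p$, and let $E_j$ denote expectation under $\phi_j$, for $j=0,1$. The two densities are fixed and distinct. No separation condition is imposed. We observe independent $X_1,\dots,X_N$ from
$$f=(1-\alpha)\phi_0+\alpha\phi_1,$$
where $\alpha\to0$ as $N\to\infty$. The parameter $\theta=(\alpha,\mu_0,\Sigma_0,\mu_1,\Sigma_1)$ has dimension $2r-1$, where $r=(p+1)(p+2)/2$. Write
$$a=\frac{\alpha}{1-\alpha},\qquad \ell=\log\frac1a,\qquad L=\frac{\phi_1}{\phi_0},\qquad \pi=\frac{aL}{1+aL}.$$
Thus $\pi(x)$ is the posterior probability of the minor class. We measure errors in the minor class by
$$\operatorname{dist}(\theta',\theta)=|\log(\alpha'/\alpha)|+|\mu_1'-\mu_1|+|\Sigma_1'-\Sigma_1|.$$

Three numbers describe the geometry. Let $s$ be the largest eigenvalue of $\Sigma_1^{1/2}\Sigma_0^{-1}\Sigma_1^{1/2}$, and let $k$ be its multiplicity. Let $\delta$ be the length of the projection of $\Sigma_1^{-1/2}(\mu_1-\mu_0)$ on the corresponding eigenspace.

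Finally, let $\mathcal P$ be the $r$-dimensional space of polynomials of degree at most two. Let $T$ be a vector of polynomials forming an orthonormal basis of $\mathcal P$ under $\phi_1$, and put $K=E_0(TT^\top)$.

### 2.2 The EM Algorithm

We represent a parameter $\theta'$ by the logarithms of its weighted densities,
$$\eta=(\eta_0,\eta_1)=\big(\log\{(1-\alpha')\phi_0'\},\ \log\{\alpha'\phi_1'\}\big)\in\mathcal P^2 .$$
The true value is $\eta^*$. Put $\pi_\eta=e^{\eta_1}/(e^{\eta_0}+e^{\eta_1})$. An EM step matches the weighted moments of order at most two in each class. That is, the update $\eta^+$ solves
$$\int\big(Qe^{\eta_0^+}+Pe^{\eta_1^+}\big)\,dx=\frac1N\sum_{i=1}^N\{(1-\pi_\eta)Q+\pi_\eta P\}(X_i)\quad\text{for all }(Q,P)\in\mathcal P^2. \tag{1}$$
We allow initial weights that do not sum to one, since normalizing them changes no later iterate.

Write $\mathcal F$ for this map in the coordinates $\theta$, and $\dot{\mathcal F}$ for its Jacobian, which LZW call the contraction operator. They center the covariance update at the old mean. This adds $(\mu_j^+-\mu_j)(\mu_j^+-\mu_j)^\top$ to the update, which changes neither the fixed points nor the Jacobian at a fixed point. Our statements about eigenvalues cover both versions. Our statements about iterates refer to the standard version (1).

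### 2.3 Numerical Convergence Analysis

Replace the average in (1) by its expectation, and let $\mathcal J$ be the Jacobian of the resulting map at the true parameter. Define the gap $g=1-\rho(\mathcal J)$, where $\rho$ denotes the spectral radius.

**Theorem 1.** *The matrix $\mathcal J$ has $r-1$ zero eigenvalues and $r$ eigenvalues $1-g_1\ge\dots\ge1-g_r$ in $(0,1)$, so that $g=g_1$. There is a constant $c_*\in(0,\infty)$, depending only on $\phi_0$ and $\phi_1$, such that as $\alpha\to0$,*
$$
g\sim c_*\times
\begin{cases}
\alpha, & s<2,\\[2pt]
\alpha\,\ell^{k/2}, & s=2,\ \delta=0,\\[2pt]
\alpha\,e^{d\sqrt\ell}\,\ell^{(k-9)/4}, & s=2,\ \delta>0,\\[2pt]
\alpha^{1/(s-1)}\,\ell^{(k-6)/2}, & s>2,\ \delta=0,\\[2pt]
\alpha^{1/(s-1)}\,e^{d\sqrt\ell}\,\ell^{(k-11)/4}, & s>2,\ \delta>0,\ k\ge2,\\[2pt]
\alpha^{1/(s-1)}\,e^{d\sqrt\ell}\,\ell^{-9/2}, & s>2,\ \delta>0,\ k=1,
\end{cases}
$$
*where $d=s\delta\{2/(s-1)^3\}^{1/2}$. For $s<2$,*
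$$c_*=\lambda_{\min}\Big(\int\frac{\phi_1^2}{\phi_0}\,TT^\top dx-K^{-1}\Big).$$
*For $s\ge2$, the constant is given by (9) and (10) below. Moreover, $g_j=\alpha^{1/\max(1,s-1)+o(1)}$ for every $j\le r$.*

When $s<2$, the information about the minor class comes from a region that stays fixed as $\alpha\to0$. When $s>2$, it comes from a thin layer around the Bayes boundary $\{\pi=1/2\}$, at distance of order $\sqrt\ell$. This layer lowers the exponent of $\alpha$, so a widely dispersed minor class is easier for EM. The slowest direction is then a quadratic polynomial that is small on the layer and large on the bulk of the minor class. The shape of the layer determines the power of $\ell$.

We next turn to the sample algorithm. For $h=(Q,P)\in\mathcal P^2$, define the information norm by
$$\|h\|^2=N\int\{(1-\pi)Q+\pi P\}^2f\,dx. \tag{2}$$

**Theorem 2.** *Let $\alpha\to0$ and put $n_e=N\alpha g$.*

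*(a) Suppose $n_e\to\infty$. With probability tending to one, EM has a fixed point $\hat\theta$ that is a strict local maximizer of the likelihood. This point and its representation $\hat\eta$ satisfy $\|\hat\eta-\eta^*\|=O_p(1)$, $\operatorname{dist}(\hat\theta,\theta)=O_p(n_e^{-1/2})$, and*
$$1-\rho\{\dot{\mathcal F}(\hat\theta)\}=g\,\{1+O_p(n_e^{-1/2})\}.$$

*(b) Suppose $n_e\to\infty$. For every sufficiently small $\tau>0$, there are a constant $\varepsilon>0$ and nonempty, nonrandom open cones $\mathcal K_N\subset\mathcal P^2$ for which the following holds with probability tending to one. For every start with $\|\eta^{(0)}-\hat\eta\|\le\varepsilon\sqrt{n_e}$ and every $t\ge0$,*
$$\|\eta^{(t)}-\hat\eta\|\le \frac{2}{\sqrt\tau}\,\{1-(1-\tau)g\}^t\,\|\eta^{(0)}-\hat\eta\|.$$
*If in addition $\eta^{(0)}-\hat\eta\in\mathcal K_N$, then for every $t\ge0$,*
$$\|\eta^{(t)}-\hat\eta\|\ge \frac{\sqrt\tau}{4}\,\{1-(1+\tau)g\}^t\,\|\eta^{(0)}-\hat\eta\|.$$

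*(c) Suppose $n_e$ is bounded. There are constants $c,C>0$ with the following property. For every sufficiently small $\varepsilon>0$ and all large $N$, some $\theta'_N$ with the same major component satisfies $c\varepsilon\le\operatorname{dist}(\theta'_N,\theta)\le C\varepsilon$, while the two laws of the sample are within total variation distance $1/2$. Hence no estimator is consistent in $\operatorname{dist}$ under both sequences.*

By part (b), reducing the error by a large factor $F$ takes about $g^{-1}\log F$ iterations from the worst local start. The bounds concern the nonlinear iteration itself. They hold on a ball whose radius exceeds the statistical error by the diverging factor $\sqrt{n_e}$.

Parts (a) and (c) identify $N\alpha g$ as the effective sample size. In particular, the usual assumption $N\alpha\to\infty$ does not suffice for estimation from unlabeled data. For $s<2$, which includes equal covariances, the exact requirement is $N\alpha^2\to\infty$.

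## 3. Semi-Supervised Learning

### 3.1 Partially Labeled Sample

Suppose that we also observe $m$ independent labeled pairs $(X_i^*,Y_i^*)$ from the same model. Put $n=N+m$. We assume that $m/N$ is bounded, and we allow it to tend to zero. The information norm becomes
$$\|h\|^2=N\int\{(1-\pi)Q+\pi P\}^2f\,dx+m\{(1-\alpha)E_0Q^2+\alpha E_1P^2\}. \tag{3}$$

### 3.2 The MEM Algorithm

The MEM update is (1) with the average taken over all $n$ observations, and with $\pi_\eta$ replaced by $Y_i^*$ for the labeled ones. We write $\mathcal F^*$ for this map and $\mathcal J^*$ for the Jacobian of its population version at the true parameter. For $m=0$ it is the EM algorithm.

### 3.3 Numerical Convergence Analysis

Define
$$g^*=\frac{m+Ng}{m+N},\qquad n_e=\alpha(m+Ng),\qquad
n_*=\begin{cases}n_e,& \text{if } s<2\text{ or }\liminf m/N>0,\\ \alpha(m/\ell^2+Ng),&\text{otherwise.}\end{cases}$$
For $m=0$ we have $g^*=g$ and $n_*=n_e=N\alpha g$.

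**Theorem 3.** *We have $\mathcal J^*=(N/n)\mathcal J$, so that $1-\rho(\mathcal J^*)=g^*$. If $\alpha\to0$ and $n_*\to\infty$, parts (a) and (b) of Theorem 2 hold for MEM, with the norm (3) and with $(g,n_e)$ replaced by $(g^*,n_*)$. If $\alpha\to0$ and $\alpha(m+Ng)$ is bounded, the conclusion of part (c) holds for the combined sample.*

Hence $g^*/g\to\infty$ if and only if $m/(Ng)\to\infty$, and Theorem 1 makes this threshold explicit. For $s<2$ it reads $m\gg N\alpha$. In words, the number of labeled observations must be much larger than the expected number of rare events among the unlabeled ones.

The limiting spectrum at the true parameter can be found under the weaker assumptions of LZW, for every $s$.

**Proposition 1.** *Suppose $\alpha\to0$, $N\alpha\to\infty$ and $m/N\to\kappa\in[0,\infty)$. Then $r$ eigenvalues of $\dot{\mathcal F}^*(\theta)$ converge in probability to $1/(1+\kappa)$, and the other $r-1$ converge to zero.*

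After their Theorem 2, LZW suggest on numerical grounds that contraction of the minor-class parameters may need a sufficiently large $\kappa$. Theorem 3 and Proposition 1 show that every $\kappa>0$ suffices.

## 4. Numerical Illustrations

### 4.1 Explicit Constants

Take $p=1$ and $\mu_0=\mu_1$, so that $s$ is the ratio of the two variances. Let $\varphi$ be the standard normal density. For $s>2$, put $\beta=1/(s-1)$ and $\Gamma_\beta=\Gamma(\beta)\Gamma(1-\beta)$. The end of Appendix A.2 shows that
$$g\sim\tfrac89\,\varphi(0)\,\alpha\sqrt\ell\quad(s=2),\qquad
g\sim\sqrt{2\beta}\,\varphi(0)\,s^{-\beta/2}\,\Gamma_\beta^3\,\alpha^\beta\ell^{-5/2}\quad(s>2). \tag{4}$$
The iteration count is therefore of order $\alpha^{-1}$ for $s=3/2$, of order $\alpha^{-1}\ell^{-1/2}$ for $s=2$, and of order $\alpha^{-1/2}\ell^{5/2}$ for $s=3$. These are limits as $\alpha\to0$, and we make no claim about their accuracy at moderate $\alpha$.

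### 4.2 Comparison with Published Simulations

We ran no new simulations, but the identity $\mathcal J^*=(N/n)\mathcal J$ can be checked against the average spectral radii in Table 1 of LZW. Each prediction below is their value for $m=0$ multiplied by $N/n$.

| $m/n$ | 0% | 1% | 5% | 10% | 25% | 50% |
|---|---|---|---|---|---|---|
| $\alpha=1\%$, reported | 0.9839 | 0.9735 | 0.9344 | 0.8852 | 0.7382 | 0.4919 |
| predicted | | 0.9741 | 0.9347 | 0.8855 | 0.7379 | 0.4920 |
| $\alpha=0.1\%$, reported | 0.9992 | 0.9889 | 0.9488 | 0.8989 | 0.7493 | 0.5019 |
| predicted | | 0.9892 | 0.9492 | 0.8993 | 0.7494 | 0.4996 |

## 5. Concluding Remarks

For a GMM with rare events, the gap $g$ of Theorem 1 determines three things. The local iteration count of EM is of order $1/g$, the effective sample size is $N\alpha g$, and labels begin to accelerate the algorithm at $m\asymp Ng$.

Several questions remain. Our analysis is local, and it does not bound the time needed to reach the ball in Theorem 2(b). The dimension and the two components are held fixed. Finally, when $s\ge2$ and $m/N\to0$, the sufficient and necessary sample size conditions in Theorem 3 differ by a factor $\ell^2$ in $m$. They coincide when $m=0$, when $s<2$, and when the labeled fraction is bounded away from zero.

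## Appendix A. Proofs

The positive constants $b,c,C$ may change from line to line. They depend only on $\phi_0,\phi_1$ and the assumed bounds on $m/N$. Estimates are for sufficiently small $\alpha$. We write $H[h]$ for the value of a quadratic form $H$ at $h$, and $\sigma(x)=1/(1+e^{-x})$. We freely use the equivalence of any two fixed norms on $\mathcal P$.

### A.1 Reduction to an $r\times r$ Matrix

Put $\Lambda(\eta)=\int(e^{\eta_0}+e^{\eta_1})dx$. This function is finite and strictly convex on the open convex set where both polynomials have negative definite quadratic part. On that set define
$$\mathcal L(\eta)=\sum_{i=1}^N\log(e^{\eta_0}+e^{\eta_1})(X_i)+\sum_{i=1}^m\eta_{Y_i^*}(X_i^*)-n\Lambda(\eta).$$
On the parameter space $\{\Lambda=1\}$, this is the log-likelihood minus $n$. The MEM update can be written as
$$n\nabla\Lambda(\eta^+)=n\nabla\Lambda(\eta)+\nabla\mathcal L(\eta). \tag{5}$$
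Its fixed points are the stationary points of $\mathcal L$. Taking $Q=P=1$ in the update shows that $\Lambda(\eta^+)=1$ for every $\eta$.

Let $\mathcal C_\eta=n\nabla^2\Lambda(\eta)$ and $H_\eta=-\nabla^2\mathcal L(\eta)$. For $h=(Q,P)$,
$$\mathcal C_\eta[h]=n\int(Q^2e^{\eta_0}+P^2e^{\eta_1})dx,\qquad
H_\eta[h]=\mathcal C_\eta[h]-\sum_{i=1}^N\{\pi_\eta(1-\pi_\eta)(P-Q)^2\}(X_i).$$
By (5), the Jacobian at a fixed point is $I-\mathcal C_\eta^{-1}H_\eta$. This is the missing information formula of Dempster, Laird and Rubin (1977). The eigenvalues are real and nonnegative, since $H_\eta\preceq\mathcal C_\eta$. The range of the Jacobian is tangent to $\{\Lambda=1\}$. Its spectrum is therefore that of the Jacobian in the coordinates $\theta$, together with one extra zero.

Put $\mathcal C=\mathcal C_{\eta^*}$ and $\mathcal I=E(H_{\eta^*})$. The identity
$$(1-\pi)Q^2+\pi P^2-\pi(1-\pi)(P-Q)^2=\{(1-\pi)Q+\pi P\}^2 \tag{6}$$
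gives $\mathcal I[h]=\|h\|^2$. This form is positive definite. Otherwise $Q=-aLP$ for some $P\neq0$. This is impossible, because $L$ is the exponential of a nonconstant polynomial and so is not a rational function.

Define
$$\nu(dx)=\pi(x)\phi_1(x)\,dx,\qquad A=\nu(TT^\top),\qquad \gamma=\lambda_{\min}(A)=\min_{P\ne0}\frac{\nu(P^2)}{E_1P^2}.$$
In the basis $T$ we have $\mathcal C=n\operatorname{diag}\{(1-\alpha)K,\alpha I\}$. Since $f\pi=\alpha\phi_1$, we also have
$$\mathcal C-\mathcal I=N\alpha\,(-I,\ I)^\top(I-A)(-I,\ I).$$
The population Jacobian $\mathcal C^{-1}(\mathcal C-\mathcal I)$ depends on $m$ only through the factor $N/n$. This proves $\mathcal J^*=(N/n)\mathcal J$.

For $m=0$, the nonzero eigenvalues are those of $(I+aK^{-1})(I-A)$. There are $r$ of them, and they lie in $(0,1)$ because $I-A\succ0$ and $\mathcal I\succ0$. Put $S=(I+aK^{-1})^{-1}=I-a(K+aI)^{-1}$. The equation $(I-A)u=(1-g_j)Su$ is equivalent to $\{A-a(K+aI)^{-1}\}u=g_jSu$. Since $S=I+O(\alpha)$, the min-max principle gives
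$$g_j=\{1+O(\alpha)\}\,\lambda_j\{A-a(K+aI)^{-1}\}, \tag{7}$$
with eigenvalues listed in increasing order.

### A.2 Proof of Theorem 1

We prove the following lemma along with the theorem.

**Lemma 1.** *We have $g\asymp\gamma$ and $g\ge c\alpha$. There is a function $V_0\ge1$, possibly depending on $\alpha$, such that $cV_0\le1+|x|^2\le C\ell V_0$ and, for all $P\in\mathcal P$,*
$$P(x)^2\le Cg^{-1}\nu(P^2)\,V_0(x)^2,\qquad \nu(P^2e^{bV_0})\le C\nu(P^2).$$
*For $s<2$ one may take $V_0=1+|x|^2$.*

**Step 1: the case $s<2$.** Here $\phi_1^2/\phi_0$ is a multiple of a Gaussian density. Since $\pi/a=(1-\pi)L$, dominated convergence gives $A/a\to A_\infty=\int TT^\top\phi_1^2/\phi_0$. By (7), $g_j/\alpha\to\lambda_j(A_\infty-K^{-1})$.

For $P=u^\top T\ne0$ we have $E_0(LPT)=u$, and hence
$$u^\top(A_\infty-K^{-1})u=\min_{Q\in\mathcal P}E_0(LP-Q)^2>0.$$
This proves the theorem for $s<2$. Lemma 1 follows from $\nu(P^2)\asymp\alpha E_1P^2$ and $\pi\phi_1\le a\phi_1^2/\phi_0$.

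**Step 2: coordinates for $s\ge2$.** The eigenvalues in (7) are invariant under affine changes of $x$. We may thus assume that $\phi_1$ is standard normal and that $\phi_0$ has precision matrix $\operatorname{diag}(s_1,\dots,s_p)$, where $s_1=\dots=s_k=s$. Put
$$\beta=\frac1{s-1},\qquad \zeta=\frac{s\delta}{s-1},\qquad R=\sqrt{2\beta\ell}.$$
Then $\zeta R=d\sqrt\ell$ and $e^{-R^2/2}=a^\beta$.

Complete the square in the first $k$ coordinates of $\log L$, and rotate these coordinates. We obtain variables $(z,v)\in\mathbb R^k\times\mathbb R^{p-k}$ such that
$$W:=\log(aL)=\frac{|z|^2-R^2}{2\beta}+\chi(v).$$
Here $\chi$ is a fixed polynomial with Hessian $\operatorname{diag}(s_j-1)_{j>k}$. Under $\phi_1$, the variables $z\sim N(\zeta e_1,I)$ and $v\sim N(0,I)$ are independent. If $k=p$, the variable $v$ is absent. Substituting $|z|^2/2=R^2/2+\beta(W-\chi)$ in $\phi_1$ gives
$$\nu(dx)=a^\beta e^{-\beta W}\sigma(W)\,e^{\zeta z_1}\psi(v)\,dz\,dv,\qquad
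\psi(v)=\varphi(0)^p\,e^{-\zeta^2/2-|v|^2/2+\beta\chi(v)}.$$
Since $\beta(s_j-1)<1$ for $j>k$, the function $\psi$ is a multiple of a Gaussian density.

**Step 3: the radial limit.** Let $\Omega(x)=\int_{S^{k-1}}e^{x\omega_1}d\omega$, with counting measure when $k=1$. We have $|(\log\Omega)'|\le1$. Laplace's method gives $\Omega(x)\sim c_ke^xx^{-(k-1)/2}$ as $x\to\infty$, where $c_k=\varphi(0)^{1-k}$. Write $|z|=R+wt$, with
$$w=1/R\quad(s>2),\qquad w=1\quad(s=2,\ \zeta>0),\qquad w=R\quad(s=2,\ \zeta=0).$$
Put $Z=a^\beta wR^{k-1}\Omega(\zeta R)$. Under $\nu/Z$, the pair $(t,v)$ has density
$$J(t)\,e^{-\beta W}\sigma(W)\,\psi(v),\qquad J(t)=\Big(\frac{|z|}R\Big)^{k-1}\frac{\Omega(\zeta|z|)}{\Omega(\zeta R)}\,1\{t>-R/w\}. \tag{8}$$
Here $W-\chi(v)=wt(|z|+R)/(2\beta)$. This quantity has the sign of $t$ and absolute value at least $|t|/2$. The density (8) converges almost everywhere to
$$q(t,v)=\psi(v)\times\begin{cases}
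e^{-\beta W_\infty}\sigma(W_\infty),\quad W_\infty=t/\beta+\chi(v),& s>2,\\
e^{\zeta t}\,1\{t<0\},& s=2,\ \zeta>0,\\
(1+t)^{k-1}\,1\{-1<t<0\},& s=2,\ \zeta=0.
\end{cases}$$

We claim that (8) is at most $Ce^{-c(|t|+|v|^2)}$. Choose $b\in(0,1)$ so small that $e^{b|\chi|}\psi$ has Gaussian decay.

- If $s>2$, take also $b\le\min(\beta,1-\beta)$. Then $e^{-\beta W}\sigma(W)\le e^{-b|W|}\le e^{-b|t|/2+b|\chi|}$, while $J(t)\le e^{C|t|/R}$.
- If $s=2$ and $t>0$, then $e^{-W}\sigma(W)\le e^{-bW}\le e^{-bRt/2+b|\chi|}$, while $J(t)\le e^{Ct}$.
- If $s=2$ and $t<0$, then $e^{-W}\sigma(W)\le1$. For $\zeta=0$ we have $J(t)\le1\{t>-1\}$. For $\zeta>0$, the estimate $\Omega(x)\asymp e^x(1+x)^{-(k-1)/2}$ gives $J(t)\le Ce^{\zeta t}$.

This proves the claim. Dominated convergence yields
$$\nu(1)\sim a^\beta wR^{k-1}\Omega(\zeta R)\iint q(t,v)\,dt\,dv. \tag{9}$$
Under the probability measure $\bar\nu=\nu/\nu(1)$, the pair $(t,v)$ converges in law and has bounded moments of all orders. For $s>2$ the same is true of $(W,v)$. In the limit $W$ and $v$ are independent, and $W$ has density $e^{-\beta W}\sigma(W)/\Gamma_\beta$.

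Define $V_0=1+|z|^2/R^2+|v|^2$. It satisfies $cV_0\le1+|x|^2\le C\ell V_0$. We also have $\bar\nu(e^{bV_0})\le C$ for small $b$. On $\{|z|\le3R\}$ this follows from the claim. On the complement, the bound $\pi\le1$ and the Cauchy–Schwarz inequality give $\nu(e^{bV_0};|z|>3R)=O(e^{-2R^2})$, whereas $\nu(1)\ge ce^{-R^2/2}/R$.

**Step 4: the angular limit.** Given $(t,v)$, the direction $\omega=z/|z|$ has density proportional to $e^{\zeta|z|\omega_1}$ under $\bar\nu$. It is uniform if $\zeta=0$.

Suppose that $\zeta>0$, and put
$$y=z_1-R,\qquad z'=(z_2,\dots,z_k)/\sqrt R .$$
With $x=\zeta|z|$, the conditional expectation of $e^{\zeta(|z|-z_1)/2}$ is $e^{x/2}\Omega(x/2)/\Omega(x)$, which is bounded. Also $|z'|^2\le2(|z|/R)(|z|-z_1)$. Hence $y$ and $z'$ have bounded moments of all orders.

By Laplace's method, the conditional law of $z'$ given $(t,v)$ tends to $N(0,I/\zeta)$. The identity
$$y+|z'|^2/2=(|z|^2-R^2-y^2)/(2R)$$
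then shows that, in the limit, $y=t-|z'|^2/2$ if $s=2$, and $y=-|z'|^2/2$ if $s>2$.

If $s>2$ and $k=1$, we need the finer variable $Ry$. It equals $t$ on $\{z>0\}$ and $-2R^2-t$ on $\{z<0\}$. Moreover,
$$\bar\nu(z<0)\le\bar\nu(|z|<R/2)+e^{-\zeta R}=O(e^{-\zeta R}).$$
Thus $Ry$ has bounded moments of all orders, and $(Ry,v)$ has the same limit law as $(t,v)$.

**Step 5: an adapted basis.** We choose a basis $B$ of $\mathcal P$ and a scale $M$ as follows. "Monomials" means all monomials of degree at most two, including $1$.

| Case | Basis $B$ | $M$ |
|---|---|---|
| (i) $s=2,\ \zeta=0$ | monomials in $(z/R,v)$ | $1$ |
| (ii) $s=2,\ \zeta>0$ | monomials in $(y,z',v)$ | $R^2$ |
| (iii) $s>2,\ \zeta=0$ | monomials in $(z/R,v)$, with $(z_1/R)^2$ replaced by $W$ | $R^2$ |
| (iv) $s>2,\ \zeta>0,\ k\ge2$ | monomials in $(y,z',v)$, with the monomial $y$ replaced by $W$ | $R^2$ |
| (v) $s>2,\ \zeta>0,\ k=1$ | monomials in $(Ry,v)$ | $R^4$ |

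In (iii) and (iv), $B$ is a basis because the replaced monomial has a nonzero coefficient in $W$. We need three properties.

First, $\bar\nu(BB^\top)$ converges to a positive definite matrix $U$. Convergence follows from the limit laws and moment bounds of Steps 3 and 4. In (i), (ii) and (v), the limit law of the listed variables has a Lebesgue density, so $U\succ0$.

In (iii) and (iv), the limit of $W$ is nondegenerate and independent of the limit of the listed variables. It therefore cannot occur in a linear relation among the elements of $B$. The limit law of the listed variables has as its support the cylinder $\{|z/R|=1\}$ in (iii), and the paraboloid $\{y=-|z'|^2/2\}$ in (iv). By polynomial division, a quadratic vanishing on the support is a constant multiple of $|z/R|^2-1$ or of $y+|z'|^2/2$, respectively. Each of these contains the monomial that was removed. Hence $U\succ0$ in these cases too.

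Second, $M^{-2}E_1(BB^\top)$ converges to a nonzero positive semidefinite matrix $U_1$. Indeed, the law of $(z,v)$ under $\phi_1$ is fixed, and the coefficients of $B/M$ as polynomials in $(z,v)$ converge. A nonzero limit is supplied by the monomial $1$ in (i), by $y^2/R^2\to1$ in (ii) and (iv), by $W/R^2\to-1/(2\beta)$ in (iii), and by $(Ry)^2/R^4\to1$ in (v).

Third, $|B(x)|\le CMV_0(x)$ for all $x$. This follows from $|y|/R\le1+|z|/R$, $|z'|\le|z|$ and $|W|\le CR^2V_0$.

**Step 6: conclusion.** The first two properties give
$$\gamma=\min_{u\ne0}\frac{\nu(1)\,u^\top\bar\nu(BB^\top)u}{u^\top E_1(BB^\top)u}\sim\frac{\nu(1)}{M^2\,\lambda_{\max}(U^{-1}U_1)}. \tag{10}$$
By (9), in cases (i)–(v) respectively, $\nu(1)/M^2$ is asymptotic to a positive constant times
$$aR^k,\qquad ae^{\zeta R}R^{(k-9)/2},\qquad a^\beta R^{k-6},\qquad a^\beta e^{\zeta R}R^{(k-11)/2},\qquad a^\beta e^{\zeta R}R^{-9}.$$
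In every case $\gamma/\alpha\to\infty$, so (7) gives $g\sim\gamma$. Substituting $R=\sqrt{2\beta\ell}$ gives the five stated rates. Furthermore,
$$g\le g_j\le C\operatorname{tr}A\le C\ell^2\nu(V_0^2)\le C\ell^2\nu(1)=\alpha^{\beta+o(1)}.$$
This proves Theorem 1.

For Lemma 1, write $P=u^\top B$. Then $|u|^2\asymp\bar\nu(P^2)$. The third property and $g\asymp\nu(1)/M^2$ give the pointwise bound. The other bound follows, for small $b$, from
$$\bar\nu(P^2e^{bV_0})\le|u|^2\,\bar\nu(|B|^4)^{1/2}\,\bar\nu(e^{2bV_0})^{1/2}\le C|u|^2.\qquad\blacksquare$$

**Verification of (4).** Here $\chi=-\frac12\log s$ and $\psi=\varphi(0)s^{-\beta/2}$.

For $s=2$, (9) gives $\nu(1)\sim2\varphi(0)\alpha\sqrt\ell$. The limit law of $z/R$ is uniform on $[-1,1]$. So $\lambda_{\max}(U^{-1}U_1)$ is the sum of the squares of the first three orthonormal Legendre polynomials at zero, namely $1+0+5/4=9/4$.

For $s>2$, (9) gives $\nu(1)\sim2\beta\Gamma_\beta\psi\,\alpha^\beta/R$. Only the element $W$ contributes to $U_1$, so (10) becomes $g\sim\nu(1)\operatorname{Var}(W_\infty)/\ell^2$. The moment generating function of $W_\infty$ is $u\mapsto\Gamma_{\beta-u}/\Gamma_\beta$. The reflection formula then gives $\operatorname{Var}(W_\infty)=\Gamma_\beta^2$.

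### A.3 Proofs of Theorems 2 and 3

Theorem 2 is the case $m=0$, so we treat general $m$. By Appendix A.1, $g^*=\min_{h\ne0}\mathcal I[h]/\mathcal C[h]$. We shall use
$$n_*\le n_e\le n\alpha,\qquad n_e\ge m\alpha,\qquad n_e\ge cN\alpha^2.$$

**Step 1: bounds in the information norm.** We first show that
$$\|h\|^2\asymp nE_0Q^2+N\alpha\,\nu(P^2)+n_eE_1P^2. \tag{11}$$
The integral in (3) equals
$$(1-\alpha)E_0\{(1-\pi)Q^2\}+2\alpha E_1\{(1-\pi)PQ\}+\alpha\nu(P^2).$$
If $s\ge2$, the middle term is at most $C(\alpha/g)^{1/2}\{\alpha\nu(P^2)E_0Q^2\}^{1/2}$ in absolute value, and $\alpha/g\to0$. If $s<2$, regard the expression as a quadratic form in $(Q,\tilde P)$, where $\tilde P=\alpha P$. It converges to the positive definite form $E_0(Q+L\tilde P)^2$. In both cases it is comparable to $E_0Q^2+\alpha\nu(P^2)$. Adding the labeled part and using $\nu(P^2)\ge cgE_1P^2$ proves (11).

Put $V=1+|x|^2$ if $s<2$ or $\liminf m/N>0$, and put $V=V_0$ otherwise. Then
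$$|P(x)|+|Q(x)|\le Cn_*^{-1/2}\|h\|\,V(x), \tag{12}$$
$$n(E_0+E_1)(Q^2e^{bV})+N\alpha\,\nu(P^2e^{bV})+n_eE_1(P^2e^{bV})\le C\|h\|^2. \tag{13}$$

For $V=1+|x|^2$, (12) is immediate from (11). For $V=V_0$, Lemma 1 and (11) bound each of
$$N\alpha g\,P^2,\qquad m\alpha\ell^{-2}P^2,\qquad n\ell^{-2}Q^2$$
by $C\|h\|^2V_0^2$. Since $n_*\le n\alpha\le n\ell^{-2}$, (12) follows.

In (13), the first and third terms are controlled by (11) and $V\le C(1+|x|^2)$. For the middle term, use $\pi\le1$ if $\liminf m/N>0$, and use Lemma 1 otherwise.

**Step 2: uniform control of the Hessians.** Let $\mathcal B_\varepsilon=\{\eta:\|\eta-\eta^*\|\le\varepsilon\sqrt{n_*}\}$. We claim that there are a constant $\varepsilon_0>0$ and a random variable $\Xi=O_p(n_*^{-1/2})$ such that, for all $\varepsilon\le\varepsilon_0$, all $\eta\in\mathcal B_\varepsilon$ and all $h$,
$$|\mathcal C_\eta[h]-\mathcal C[h]|\le C\varepsilon\,\mathcal C[h],\qquad |H_\eta[h]-\mathcal I[h]|\le(C\varepsilon+\Xi)\,\mathcal I[h]. \tag{14}$$

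Write $\eta-\eta^*=(D_0,D_1)$. By (11), the coefficients of $D_1$ are $O(\varepsilon)$, and those of $D_0$ are $O(\varepsilon\sqrt{n_*/n})$. Thus $\mathcal B_{\varepsilon_0}$ lies in the domain of $\Lambda$ for small $\varepsilon_0$, and the first inequality holds.

Put $f_j=e^{\eta_j^*}$, $f_j'=e^{\eta_j}$, $f'=f_0'+f_1'$ and $\pi'=\pi_\eta$. By (12), each of the ratios $f_j'/f_j$, $f'/f$, $\pi'/\pi$ and $(1-\pi')/(1-\pi)$ lies between $e^{-C\varepsilon V}$ and $e^{C\varepsilon V}$. By (6),
$$E(H_\eta[h])=m\!\int\!(f_0'Q^2+f_1'P^2)+N\!\int\! f'\{(1-\pi')Q+\pi'P\}^2+N\!\int\!(f'-f)\pi'(1-\pi')(P-Q)^2 .$$
Expand the square in the second term. The first two terms then differ from $\mathcal I[h]$ by at most
$$C\varepsilon\int Ve^{C\varepsilon V}\{m(f_0Q^2+f_1P^2)+Nf(Q^2+\pi^2P^2)\}\,dx.$$
This is at most $C\varepsilon\|h\|^2$ by (13), because $f\pi^2dx=\alpha\,\nu(dx)$.

For the third term, use $|f'-f|\le(f_0|D_0|+f_1|D_1|)e^{C\varepsilon V}$. Since $f_1\pi\,dx=\alpha\,\nu(dx)$, the part containing $D_1$ is at most
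$$C\varepsilon N\alpha\,\nu\{Ve^{C\varepsilon V}(P^2+Q^2)\}\le C\varepsilon\|h\|^2.$$
Since $f_0\pi\le\alpha\phi_1$, the part containing $D_0$ is at most
$$C\varepsilon\sqrt{n_*/n}\;N\alpha\,E_1(P^2+Q^2)\le C\varepsilon\sqrt{n_*/n}\,\frac{N\alpha}{n_e}\|h\|^2\le C\varepsilon\Big(\frac{N\alpha^2}{n_e}\Big)^{1/2}\|h\|^2\le C\varepsilon\|h\|^2.$$

It remains to bound the fluctuation of $H_\eta$. Let $h_1,\dots,h_{2r}$ be orthonormal for $\|\cdot\|$. Parametrize $\mathcal B_{\varepsilon_0}$ by $\eta=\eta^*+\sqrt{n_*}\sum_ju_jh_j$ with $|u|\le\varepsilon_0$, and put $F_h(u)=H_\eta[h]-E(H_\eta[h])$.

Every derivative of $\sigma$ is bounded in absolute value by a constant times $\sigma$. By (12), each $u$-derivative of $\pi'(1-\pi')$ of order at most $r+1$ is therefore bounded by $C\pi V^{r+1}e^{C\varepsilon_0V}$. The corresponding derivative of $F_h$ is a centered sum of independent terms. By (12) and (13), for small $\varepsilon_0$ its variance is at most
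$$CN\alpha\,\nu\{V^{2r+2}e^{C\varepsilon_0V}(P-Q)^4\}\le C\|h\|^4/n_* .$$
On a fixed ball in $\mathbb R^{2r}$, Sobolev's inequality bounds the supremum of a function by the $L^2$ norms of its derivatives of order at most $r+1$. Hence $E\sup_uF_h(u)^2\le C\|h\|^4/n_*$. Applying this to the vectors $h_i+h_j$ and polarizing proves (14).

**Step 3: proof of part (a).** The derivative of $\mathcal L$ at $\eta^*$ in the direction $h$ has mean zero and variance at most $\|h\|^2$. So the gradient has dual norm $O_p(1)$.

Fix a small $\varepsilon$. By (14), with probability tending to one, $H_\eta\succeq\mathcal I/2$ throughout $\mathcal B_\varepsilon$. On this ball,
$$\mathcal L(\eta^*+h)-\mathcal L(\eta^*)\le O_p(1)\|h\|-\|h\|^2/4 .$$
The radius of the ball diverges. Thus, with probability tending to one, the unique maximizer $\hat\eta$ over the ball is interior, and $\|\hat\eta-\eta^*\|=O_p(1)$. By (5) it is a fixed point. In particular $\Lambda(\hat\eta)=1$, and $\hat\eta$ is a strict local maximizer of the likelihood. The bound on $\operatorname{dist}(\hat\theta,\theta)$ follows from (11).

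Now apply (14) with $\varepsilon=\|\hat\eta-\eta^*\|/\sqrt{n_*}$. This gives
$$1-\rho\{\dot{\mathcal F}^*(\hat\theta)\}=\min_{h\neq0}\frac{H_{\hat\eta}[h]}{\mathcal C_{\hat\eta}[h]}=g^*\{1+O_p(n_*^{-1/2})\}.$$

**Step 4: a single iteration.** Fix a small $\varepsilon$, to be chosen in terms of $\tau$. We work on the event where $\Xi\le\varepsilon$ and $\hat\eta\in\mathcal B_{\varepsilon/2}$, whose probability tends to one.

Choose linear coordinates in which $\mathcal C$ is the identity, and let $|\cdot|$ be the Euclidean norm. The $2r$ eigenvalues of $\mathcal I$ then lie in $[g^*,1]$, and the smallest is $g^*$. In particular,
$$g^*|h|^2\le\|h\|^2\le|h|^2 .$$

Let $\xi=\eta-\hat\eta$ satisfy $0<\|\xi\|\le\varepsilon\sqrt{n_*}/20$. Put $G=-\nabla\mathcal L(\eta)=\bar H\xi$, where $\bar H=\int_0^1H_{\hat\eta+u\xi}\,du$. By (14), $|G|\le2\|\xi\|$.

By (5), the step $\eta^+-\eta$ is the minimizer of the strictly convex function
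$$h\mapsto n\Lambda(\eta+h)-n\Lambda(\eta)-n\nabla\Lambda(\eta)^\top h+G^\top h .$$
For $|h|\le9\|\xi\|$ we have $\eta+h\in\mathcal B_\varepsilon$, so this function is at least $|h|^2/4-2\|\xi\||h|$. It vanishes at zero and is positive on the sphere $|h|=9\|\xi\|$. Hence the minimizer exists and lies inside that sphere. Now (5) and (14) give
$$\eta^+-\eta=-G+O(\varepsilon|G|).$$

Put $\Delta(\eta)=2\{\mathcal L(\hat\eta)-\mathcal L(\eta)\}$ and $\xi^+=\eta^+-\hat\eta$. Taylor's formula and (14) yield
$$
\begin{aligned}
\Delta(\eta)&=\{1+O(\varepsilon)\}\,\xi^\top\bar H\xi=\{1+O(\varepsilon)\}\|\xi\|^2,\\
\Delta(\eta^+)-\Delta(\eta)&=-2|G|^2+G^\top\bar HG+O(\varepsilon|G|^2),\\
|\xi^+|^2-|\xi|^2&=-2\xi^\top G+|G|^2+O(\varepsilon|\xi||G|+\varepsilon|G|^2).
\end{aligned}\tag{15}
$$
The first line holds throughout $\mathcal B_\varepsilon$, and the second is nonpositive for small $\varepsilon$. Write $\xi_t=\eta^{(t)}-\hat\eta$. If $\|\xi_0\|\le\varepsilon\sqrt{n_*}/40$, induction gives $\|\xi_t\|\le2\|\xi_0\|$ for all $t$. So (15) applies at every iteration.

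**Step 5: proof of part (b).** We use a Lyapunov function of indefinite sign, in the spirit of the quadratic form criteria of hyperbolic dynamics (Lewowicz, 1980).

Since $m/N$ is bounded and $g\to0$, we have $(1+\tau)g^*\le1-c$ for small $\tau$. Let $0<\lambda\le(1+\tau)g^*$ be at distance at least $\tau g^*/(8r+4)$ from every eigenvalue of $\mathcal I$. Define
$$\Psi(\eta)=\lambda|\eta-\hat\eta|^2-\Delta(\eta).$$
Write $\Psi(\eta^+)-(1-\lambda)^2\Psi(\eta)=\Psi(\eta^+)-\Psi(\eta)+\lambda(2-\lambda)\Psi(\eta)$, and insert (15). The identity
$$\lambda(x^2-2x)+2x^2-x^3+\lambda(2-\lambda)(\lambda-x)=(\lambda-x)^2(2-\lambda-x)$$
gives
$$\Psi(\eta^+)-(1-\lambda)^2\Psi(\eta)=\xi^\top(\lambda I-\bar H)^2\{(2-\lambda)I-\bar H\}\xi+O\{\varepsilon(\lambda^2|\xi|^2+|G|^2)\}.$$

The eigenvalues of $\bar H$ are within a factor $1+O(\varepsilon)$ of those of $\mathcal I$. If $\varepsilon$ is small in terms of $\tau$, each eigenvalue $x$ of $\bar H$ therefore satisfies $|\lambda-x|\ge c_\tau(\lambda+x)$ and $2-\lambda-x\ge c/2$. The main term is then at least $c_\tau'(\lambda^2|\xi|^2+|G|^2)$, which dominates the remainder for small $\varepsilon$. Consequently,
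$$\Psi(\eta^{(t)})\ge(1-\lambda)^{2t}\,\Psi(\eta^{(0)})\qquad\text{for all }t\ge0. \tag{16}$$

For the upper bound, take $\lambda=(1-\tau)g^*$. Then $(\tau/2)\|\xi\|^2\le-\Psi(\eta)\le2\|\xi\|^2$. So (16) gives
$$\|\xi_t\|^2\le(4/\tau)(1-\lambda)^{2t}\|\xi_0\|^2.$$

For the lower bound, the eigenvalues of $\mathcal I$ divide the interval $[(1+\tau/2)g^*,(1+\tau)g^*]$ into at most $2r+1$ pieces. Take $\lambda$ to be the midpoint of a longest piece. Define
$$\mathcal K_N=\{h:\ \|h\|^2<(1+\tau/4)g^*|h|^2\}.$$
This open cone contains an eigenvector of $\mathcal I$ with eigenvalue $g^*$. If $\xi_0\in\mathcal K_N$, then
$$\Psi(\eta^{(0)})\ge\Big\{\frac{1+\tau/2}{1+\tau/4}-1-O(\varepsilon)\Big\}\|\xi_0\|^2\ge\frac\tau8\|\xi_0\|^2 .$$
On the other hand, $\Psi(\eta^{(t)})\le\lambda|\xi_t|^2\le2\|\xi_t\|^2$. So (16) gives
$$\|\xi_t\|^2\ge(\tau/16)\{1-(1+\tau)g^*\}^{2t}\|\xi_0\|^2 .$$
Renaming $\varepsilon/40$ as $\varepsilon$ proves part (b).

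**Step 6: proof of part (c).** We use Le Cam's two-point method. Choose $P\in\mathcal P$ with $E_1P^2=1$ and $\nu(P^2)=\gamma$. By Lemma 1, $|P|\le CV_0$. Replace $f_1$ by $f_1'=f_1e^{\varepsilon P}$, keep $f_0$, and put $f'=f_0+f_1'$. For small $\varepsilon$, Lemma 1 gives
$$\int(\sqrt{f'}-\sqrt f)^2\le\int\frac{(f'-f)^2}f=\alpha\,\nu\{(e^{\varepsilon P}-1)^2\}\le C\varepsilon^2\alpha g .$$
For a labeled pair, the corresponding quantity is $\alpha E_1(e^{\varepsilon P/2}-1)^2\le C\varepsilon^2\alpha$.

Divide $f_0$ and $f_1'$ by $\int f'=1+O(\alpha)$. This defines a mixture parameter $\theta'_N$ with the same major component. By the triangle inequality, normalization at most doubles each Hellinger distance. Squared Hellinger distance is subadditive over independent observations, so its value for the whole sample is at most
$$C\varepsilon^2\alpha(Ng+m)=C\varepsilon^2n_e .$$
When $n_e$ is bounded, the total variation distance is thus at most $1/2$ for small $\varepsilon$.

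Finally, $P$ lies on a fixed unit sphere. The map from $\eta_1-\eta_1^*$ to $(\log(\alpha'/\alpha),\mu_1',\Sigma_1')$ is a local diffeomorphism at zero that does not depend on $\alpha$. Hence $c\varepsilon\le\operatorname{dist}(\theta'_N,\theta)\le C\varepsilon$ for large $N$. An estimator consistent under both sequences would give a test between them with vanishing error probabilities. This contradicts the total variation bound. $\blacksquare$

### A.4 Proof of Proposition 1

Use $\alpha'/\alpha$ as the coordinate for the weight. This linear rescaling preserves the eigenvalues of the Jacobian. A unit perturbation of the coordinates then corresponds to a pair $(Q,P)$ with bounded coefficients. If only the minor-class coordinates $(\alpha'/\alpha,\mu_1',\Sigma_1')$ are perturbed, then $Q=O(\alpha)$.

Consider the map $(\alpha'/\alpha,\mu_1',\Sigma_1')\mapsto(\alpha'/\alpha)\int T\phi_1'$. It does not depend on $\alpha$, and its derivative at the true parameter is $P\mapsto E_1(TP)$. The updated minor-class coordinates are obtained by applying its smooth inverse to
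$$S_1=\frac1{n\alpha}\Big\{\sum_{i=1}^N(\pi_\eta T)(X_i)+\sum_{i=1}^mY_i^*T(X_i^*)\Big\}.$$
At the true parameter, $S_1$ has mean $E_1T$. Its derivative in the direction $(Q,P)$ has mean $(N/n)E_1\{(1-\pi)T(P-Q)\}$. Both have variance $O\{1/(n\alpha)\}$.

The updated major-class parameters are a smooth function of the average of $T$ over all observations minus $\alpha S_1$. This vector converges in probability to $E_0T$, and its derivative is $O_p(\alpha)$.

The Jacobian therefore converges in probability to a block triangular matrix with diagonal blocks $0_{r-1}$ and $I_r/(1+\kappa)$. The extra covariance term in the version of LZW has derivative $o_p(1)$, because $\mu_j^+-\mu_j=o_p(1)$. Continuity of eigenvalues completes the proof. $\blacksquare$

## References

Arias-Castro, E. and Huang, R. (2018). The sparse variance contamination model. arXiv:1807.10785.

Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

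Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Bing, X., Kong, D. and Li, B. (2025). Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237.

Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *Journal of the Royal Statistical Society, Series B*, 73, 629–662.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39, 1–38.

Gadat, S., Kahn, J., Marteau, C. and Maugis-Rabusseau, C. (2016). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. arXiv:1604.00306.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*. arXiv:2011.01170.

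Lewowicz, J. (1980). Lyapunov functions and topological stability. *Journal of Differential Equations*, 38, 192–209.

Li, X., Wu, S., Du, B. and Wang, H. (2024). Decentralized EM algorithm for Gaussian mixtures under data heterogeneity and partial labeling. arXiv:2411.05591.

Li, X., Zhou, J. and Wang, H. (2024). Gaussian mixture models with rare events. *Journal of Machine Learning Research*, 25(252), 1–40. arXiv:2405.16859. Theorem and table numbers refer to the arXiv version.

Ma, J., Xu, L. and Jordan, M. I. (2000). Asymptotic convergence rate of the EM algorithm for Gaussian mixtures. *Neural Computation*, 12, 2881–2907.

Naim, I. and Gildea, D. (2012). Convergence of the EM algorithm for Gaussian mixtures with unbalanced mixing coefficients. *ICML*. arXiv:1206.6427.

Sula, E. and Zheng, L. (2022). On the semi-supervised expectation maximization. arXiv:2211.00537.

Wang, H. (2020). Logistic regression for massive data with rare events. *ICML*.

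Wang, Q. (2026). Expectation-maximization as a spectrally governed relaxation flow. arXiv:2605.07818.

Weinberger, N. and Bresler, G. (2021). The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. arXiv:2103.15653.
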